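# COVER: A Model Equality Test for Low-Logit-Rank LLM APIs with Hidden System Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Model equality tests ask whether an API has the same response distribution as a trusted reference. A provider that serves the claimed weights behind an undisclosed system prompt violates this null hypothesis, and existing tests often reject it. We determine, up to logarithmic factors and for a fixed vocabulary, the cost of an output-only audit that tolerates such prompts, in the following setting.

The auditor observes independent next tokens and holds a panel of $H$ control prefixes. Instructions change log-probabilities by a bounded amount. The audit must accept every hidden prompt whose effect on the logits is a combination of the panel's effects with coefficient norm at most $R$. It must reject every endpoint that is $\varepsilon$-far in total variation from all combinations of norm at most $2R$.

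We propose **C**ontrast-based **O**utput-only **V**erification by **E**stimated **R**esiduals (COVER), which uses $\widetilde O(\sqrt H/\varepsilon^2)$ target requests and $\widetilde O(H^2R^2/\varepsilon^2)$ reference requests. For large $H$ and small $\varepsilon$, each budget is necessary up to logarithms, even for adaptive auditors and two tokens. If the model has logit rank $d$, some panel with $H=4d$ and $R=1$ covers all hidden prompts of every length. Given such a panel, the optimal budgets are $\widetilde\Theta(\sqrt d/\varepsilon^2)$ and $\widetilde\Theta(d^2/\varepsilon^2)$.

## 1 Introduction

A customer of a hosted language model wants to know which model is answering. Statistical audits address a narrower question: whether the target endpoint and a reference endpoint have equal response distributions (Gao et al., 2025; Zhu et al., 2026). The recent SCORE test does this from text alone, by measuring how a control prefix changes the recovery of held-out words (Anonymous, 2026). It counts serving instructions as part of the endpoint, so an honest provider with its own system prompt falls under the alternative.

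This matters in practice. Wang et al. (2026) found that 44% of 75 commercial endpoints departed from the official chat template. When they fixed the weights and changed only the system prompt, the MMD test rejected in 10 of 15 conditions and RUT in 8 of 15. Additional power makes such rejections more likely.

Table 1: Null hypotheses and reference access of LLM API audits.

| Method | Null hypothesis | Reference access |
|---|---|---|
| COVER (this paper) | The reference under any covered hidden prompt | Outputs |
| SCORE (Anonymous, 2026) | A listed reference configuration | Outputs |
| MMD (Gao et al., 2025) | A listed reference configuration | Outputs |
| RUT (Zhu et al., 2026) | A listed reference configuration | Token ranks |
| AgentProv (Wang et al., 2026) | Equal tool-call distributions | Outputs |

We seek an audit that accepts the claimed model under an unknown prompt, has guaranteed power, and reads only text. Some assumption is unavoidable, because a secret string could unlock any behavior in an unrestricted model. We assume that the hidden prompt acts on the logits like a bounded combination of known control prefixes. Such prefixes exist under low logit rank, a structure that modern language models exhibit approximately (Golowich et al., 2025a).

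COVER retains the pairing of original and control-prefixed prompts from SCORE and gives it another role. It applies many control prefixes to the reference, to learn what instructions can do. It then estimates how much of the target's behavior remains unexplained.

Our contributions, under the assumptions of Section 3, are as follows:

- **An audit that tolerates hidden prompts.** COVER has finite-sample error guarantees for every covered prompt and every separated target. Its budgets involve neither the prompt length nor a condition number.
- **Nearly matching lower bounds.** For a fixed vocabulary, the target cost grows as $\sqrt H$ and the reference cost as $H^2$, up to logarithms. The nearly quadratic cost persists if the reference reveals exact log-probabilities.
- **Panels and calibration.** Exact low logit rank yields one panel for all prompts. Approximate low rank yields a random panel for typical prompts from the same corpus. For such prompts, a rank calibration controls false rejections in any model.

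The paper is theoretical and reports no experiments.

## 2 Related Work

**Auditing LLM APIs.** Besides the tests above, Fang et al. (2026) and Wang et al. (2026) design probes that are empirically stable under deployment changes. Adar et al. (2024) and Price et al. (2026) bound the cost of equivalence testing and distance estimation under prefix queries. Their problems compare two fixed distributions. We know of no earlier minimax analysis of auditing with an unknown instruction.

**Low logit rank.** Golowich et al. (2025a) observe that one prompt's logits can be approximated by linear combinations of other prompts' logits. Our null hypothesis builds on this observation, and resembles a synthetic control (Abadie et al., 2010). Golowich et al. (2025b) learn such models from polynomially many logit queries. Our universal panel is a volumetric spanner (Hazan and Karnin, 2016), obtained by the exchange argument of Bhaskara et al. (2023).

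**Techniques.** Square-root rates for estimating regression residuals with observed features appear in Kong and Valiant (2018). Here the features must also be bought with requests. We combine this idea with inverse binomial sampling (van Opheusden et al., 2020) and Levin's multiscale allocation (Goldreich, 2017). Our target lower bound adapts the Forrelation instance of Aaronson and Ambainis (2015).

The closest work to our reference lower bound is Chakrabarti et al. (2026), who show that the quartic gap between quantum and dequantized linear algebra is tight. Our $H^2$ also corresponds to the fourth power of a Frobenius norm, and we claim no priority for that exponent in linear algebra. Auditing requires a bound for noisy bits, bounded log-odds and separation in total variation, which we prove directly. One step uses the Gaussian representation of Ising models, as in Bauerschmidt and Bodineau (2019).

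## 3 Problem Formulation

**Models.** Prompts $x$ follow a distribution $\xi$ that the auditor can sample. A request returns one token from a vocabulary of size $V$. The reference, given instruction $z$ followed by $x$, has law $P_z(y\mid x)>0$. We write $P$ for the empty instruction and $Q$ for the target. For any kernel $E$, let

$$f_E(x,y):=\log\frac{E(y\mid x)}{P(y\mid x)},\qquad \mathrm{TV}_\xi(E,E'):=\mathbb E_{x\sim\xi}\,\mathrm{TV}\big(E(\cdot\mid x),E'(\cdot\mid x)\big).$$

We abbreviate $f_z:=f_{P_z}$.

**Assumption 3.1 (Bounded instruction effects).** For a known constant $B\ge1$, every instruction satisfies $|f_z|\le B$.

No such bound is imposed on a dishonest target.

**Audit distribution.** A *probe* is $\omega=(x,y,y')$, where $x\sim\xi$ and the held-out tokens $y,y'$ are independent draws from $P(\cdot\mid x)$. The *contrast* of $E$ is

$$g_E(\omega):=f_E(x,y)-f_E(x,y').$$

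The difference removes softmax normalizers. The *logit rank* is the dimension of the span of all $g_z$ in $L^2$ of the probe distribution. It is at most the rank of the extended logit matrix of Golowich et al. (2025a).

**Hypotheses.** Fix a panel $z_1,\dots,z_H$ and a radius $R\ge1$, and let $|\cdot|$ denote the Euclidean norm. An instruction $s$ is *$(R,\eta)$-covered* if

$$\Big\|g_s-\sum_h c_hg_{z_h}\Big\|_{L^2}\le\eta\quad\text{for some }|c|\le R.$$

Put $F_c:=\sum_hc_hf_{z_h}$, and let $[\cdot]$ clip to the interval from $-B-1$ to $B+1$. Define

$$P^c(y\mid x):=P(y\mid x)\exp\big([F_c(x,y)-t_c(x)]\big),$$

where $t_c(x)$ makes the probabilities sum to one. Continuity gives existence, and monotonicity in $t_c(x)$ makes $P^c$ unique. If $s$ is $(R,0)$-covered with coefficients $c$, then $P_s=P^c$ almost everywhere. We test

$$\begin{aligned}H_0&:\ Q=P_s\text{ for some }(R,\eta)\text{-covered }s,\\ H_1&:\ \mathrm{TV}_\xi(Q,P^c)\ge\varepsilon\text{ for every }|c|\le2R.\end{aligned}\tag{1}$$

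The alternative cannot be enlarged to all targets far from every actual $P_s$. No budget independent of prompt length can decide whether some long secret string realizes a given $P^c$.

**Threat model and testing objective.** Responses are independent given their requests. Since $Q$ is arbitrary, the model includes the memoryless, prompt-dependent routing considered by SCORE. The auditor may adaptively send any instruction and prompt to either endpoint. An honest target places $s$ before whatever it receives. We count worst-case requests $N_{\rm tgt}$ and $N_{\rm ref}$ separately.

Below, $C$ denotes absolute constants and $C_B$ denotes constants depending on $B$. The notation $\widetilde O$ hides $C_B$ and powers of $\log(HR/(\varepsilon\alpha))$, where $\alpha$ is the error probability.

## 4 Method

Set $\delta:=\varepsilon/(C_B\log(2/\varepsilon))$ for a sufficiently large $C_B$, and set $J:=\lceil\log_2(1/\delta)\rceil$. Write $\operatorname{sig}(t)=1/(1+e^{-t})$.

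### 4.1 Paired Contrasts from Text

**Races.** A race for $E$ at $(x,y)$ repeatedly chooses $E$ or $P$ by a fair coin and requests a token at $x$, until $y$ appears. The result is *heads* if $E$ produced it. Heads has probability $\operatorname{sig}(f_E(x,y))$, and the expected number of requests is $2/(E(y\mid x)+P(y\mid x))$.

**Range check.** Call $(x,y)$ *extreme* if $|f_Q(x,y)|>B+1$. Draw $\lceil10/\delta\rceil$ pairs with $x\sim\xi$ and $y\sim(P+Q)(\cdot\mid x)/2$. Run $\lceil C_B\log(1/\delta)\rceil$ target races at each pair. Reject if any frequency of heads lies outside the interval from $\operatorname{sig}(-B-\frac12)$ to $\operatorname{sig}(B+\frac12)$.

**Measurements.** From $M$ races at $(x,y)$, compute

$$\sum_{i=1}^M\frac{\mathbb 1\{\text{first $i$ are heads}\}-\mathbb 1\{\text{first $i$ are tails}\}}{i}.$$

If heads has probability $p$, the mean is $\sum_{i\le M}(p^i-(1-p)^i)/i$. This converges geometrically to $\log(p/(1-p))$. Choose $M=\lceil C_B\log(HR/\delta)\rceil$ so that the bias is at most $\delta/(600R\sqrt H)$ whenever $|f_E(x,y)|\le B+1$.

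A *measurement* at $\omega$ is the difference of these statistics at $y$ and $y'$. Its absolute value is at most $\tau:=2(1+\log M)$. Let $q(\omega)$ be its mean for the target, and let $m(\omega)\in\mathbb R^H$ collect its means for the panel.

### 4.2 Output-only Residual Test

**Reference stage.** Set

$$n_0:=\lceil CH(J+1)\rceil,\qquad K:=1000(J+1)R^2\tau^2/\delta^2.$$

For $j=0,\dots,J$, draw a pool of $n_j:=2^jn_0$ probes. At each probe $\omega_i$ in pool $j$, average $K_j:=\lceil2^{-j}K\rceil$ measurements of every control to obtain $\widehat m_i\in\mathbb R^H$. Give the probe weight $w_i:=2^{-j}/n_j$. Small pools resolve weak, widespread deviations, while large pools find strong, rare ones.

With $\lambda:=\delta^2/(4R^2)$, define

$$\mathcal L(c):=\sum_iw_i\big(q(\omega_i)-\langle c,\widehat m_i\rangle\big)^2,\qquad \Delta:=\min_c\big\{\mathcal L(c)+\lambda|c|^2\big\}.$$

Let $\mathsf M$ have rows $\sqrt{w_i}\,\widehat m_i$, and put $v_i:=\sqrt{w_i}\,q(\omega_i)$. Then

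$$\Delta=v^\top Av,\qquad A:=(I+\mathsf M\mathsf M^\top/\lambda)^{-1}.$$

The auditor knows $A$, and $0\preceq A\preceq I$.

**Target stage.** Set $N:=C\tau^2\sqrt{n_0}/\delta^2$. At each probe $i$ in pool $j$, take an independent Poisson number of target measurements with mean $p_i:=N/n_j$. If measurement $a$ has value $Y_a$ and probe $i(a)$, compute

$$T:=\sum_{a\ne a'}A_{i(a),i(a')}\,\frac{\sqrt{w_{i(a)}w_{i(a')}}}{p_{i(a)}p_{i(a')}}\,Y_aY_{a'}.$$

Reject if $T>3\delta^2/4$.

**Query complexity.** Averaged over its held-out token, every race above costs at most $2V$ requests, whatever the target. The expected numbers of target and panel measurements are $(J+1)N$ and at most $2(J+1)Hn_0K$. Drawing probes and checking the range cost less, up to logarithms. We stop and reject if either request count exceeds 100 times the resulting bound on its mean. COVER is the majority vote of $O(\log(1/\alpha))$ independent runs. The target never receives a control prefix.

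## 5 Main Results

### 5.1 Optimal Request Budgets

**Theorem 5.1 (Validity and power).** *Suppose Assumption 3.1 holds, $0<\varepsilon,\alpha<1/2$, and $\eta\le\delta/100$. COVER tests (1) with both error probabilities at most $\alpha$, using*

$$N_{\rm tgt}=\widetilde O\Big(\frac{V\sqrt H}{\varepsilon^2}\Big),\qquad N_{\rm ref}=\widetilde O\Big(\frac{VH^2R^2}{\varepsilon^2}\Big).$$

*Its running time is polynomial in these budgets.*

**Theorem 5.2 (Lower bounds).** *There is an absolute constant $C$ with the following property. Let $V=2$, $B\ge1$, $\eta=0$, $R\ge1$, $H\ge C$ and $\varepsilon\le1/C$. Every adaptive auditor with finite budgets that tests (1) with both errors at most $1/3$ on all instances has*

$$N_{\rm tgt}\ge\frac{\sqrt H}{\varepsilon^2\log^3H},\qquad N_{\rm ref}\ge\frac{H^2R^2}{\varepsilon^2\log^CH}.$$

*Each bound holds however large the other budget is. If the reference returns exact log-probabilities, then still $N_{\rm ref}\ge H^2/\log^CH$. The hard instances have logit rank at most $H$, and their panels $(R,0)$-cover every instruction.*

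The factor $R^2$ also shows that no finite budget suffices without a bound on the coverage radius.

### 5.2 Auditing Low-Logit-Rank Models

**Proposition 5.3 (Covering panels).** *Suppose Assumption 3.1 holds.*

*(a) If the logit rank is at most $d$, some panel of size $4d$ $(1,0)$-covers every instruction.*

*(b) Let $s,z_1,\dots,z_H$ be i.i.d. from a corpus whose contrasts have mean squared distance at most $\eta_0^2$ from a $d$-dimensional subspace. For $\eta>0$, the probability that $s$ is not $(1,\eta)$-covered is at most*

$$\gamma:=\frac{2d}{H+1}+\frac{2\eta_0^2}{\eta^2}.$$

Given the panel in (a), COVER is valid for **every** hidden prompt, with budgets $\widetilde O(V\sqrt d/\varepsilon^2)$ and $\widetilde O(Vd^2/\varepsilon^2)$. Theorem 5.2 with $H=d$, padded by controls that have no effect, shows that the exponents of $d$ and $\varepsilon$ are optimal.

For prompts drawn from the corpus, the exchangeability argument behind SCORE protects against a misspecified model.

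**Corollary 5.4 (Rank calibration).** *Let $s,s_1,\dots,s_m$ be i.i.d. and independent of the panel. Run COVER on the target and on each $P_{s_i}$. Reject only if the target fails and all $P_{s_i}$ pass. When $Q=P_s$, the rejection probability, averaged over $s$, is at most $1/(m+1)$, without any rank or boundedness assumption. Under the hypotheses of Proposition 5.3(b) with $\eta=\delta/100$, calibration loses at most $m(\alpha+\gamma)$ in power.*

### 5.3 Substitutions That the Panel Cannot Explain

**Proposition 5.5 (Independent substitutions).** *Suppose Assumption 3.1 holds and $\xi$ is discrete with atoms at most $p_*$. Let the laws $Q(\cdot\mid x)$ be drawn independently across prompts, with*

$$\mathbb E_x\inf_p\mathbb E\,\mathrm{TV}(Q(\cdot\mid x),p)\ge3\varepsilon.$$

*Then $H_1$ holds with probability at least $1-(1+8BR\sqrt H/\varepsilon)^He^{-2\varepsilon^2/p_*}$.*

For example, the condition holds if each prompt is assigned by a fair coin to $P_s$ or to a substitute at average distance $6\varepsilon$ from $P_s$.

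## 6 Conclusion

Control prefixes can account for an unknown system prompt that they cover. Under bounded instruction effects, this gives a text-only audit with guaranteed validity and power. For a fixed vocabulary, its costs are optimal up to logarithms, and most of the cost falls on the reference.

**Limitations and Future Work.** The guarantees concern next tokens and exclude history-dependent routing. The upper bounds depend exponentially on $B$, and their factor $V$ is not claimed optimal. The logarithmic exponent in the reference lower bound is large. Proposition 5.3(a) asserts existence and does not find the universal panel. Theorem 5.2 concerns worst-case covered prompts, so prompts drawn from the control corpus might allow a cheaper audit. Finally, a weight change that behaves like some $P^c$ with $|c|\le2R$ lies outside $H_1$ and may pass.

## A Theoretical Analysis of COVER

We show that one run errs with probability at most $0.05$. Majority voting and the request counts in Section 4.2 then prove Theorem 5.1.

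### A.1 Accuracy of the Residual Estimate

**Lemma A.1.** *Condition on the reference stage. If $\Delta\le\delta^2/2$, then $T\le3\delta^2/4$ with probability at least $0.99$. If $\Delta\ge\delta^2$, then $T>3\delta^2/4$ with probability at least $0.99$.*

*Proof.* Sum a bounded symmetric kernel $h$ over ordered pairs of distinct points of a Poisson process with finite intensity $\mu$. The mean is $\iint h\,d\mu\,d\mu$, and the variance is

$$4\int\Big(\int h\,d\mu\Big)^2d\mu+2\iint h^2\,d\mu\,d\mu$$

(Last and Penrose, 2017, Chapter 12). Hence $\mathbb ET=\Delta$. Put $D_i:=w_i/p_i$, which equals $2^{-j}/N$ in pool $j$. Then

$$\operatorname{Var}T\le4\tau^2\sum_iD_i(Av)_i^2+2\tau^4\sum_{i,i'}A_{ii'}^2D_iD_{i'}.$$

The first sum is at most $\Delta/N$, since $A^2\preceq A$. Rows of $A$ have norm at most one, so the second is at most $\sum_iD_i^2\le2n_0/N^2$. Thus $\operatorname{Var}T\le4\Delta\delta^2/C+4\delta^4/C^2$. Chebyshev's inequality proves both claims for large $C$. □

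The choice of $M$ also gives, for $|c|\le2R$ and any probe with no extreme token,

$$\Big|\big(q-\langle c,m\rangle\big)-\Big(g_Q-\sum_hc_hg_{z_h}\Big)\Big|\le\frac{2(1+2R\sqrt H)\,\delta}{600R\sqrt H}\le\frac\delta{100}.\tag{2}$$

### A.2 Finite-Sample Validity

Under $H_0$, we have $|f_Q|\le B$. Hoeffding's inequality and a union bound show that the range check rejects with probability at most $0.01$.

Let $c$ witness coverage. By (2), $\|q-\langle c,m\rangle\|_{L^2}\le\delta/50$. Measurement errors are centered and independent across controls, so

$$\mathbb E\mathcal L(c)\le\sum_{j=0}^J2^{-j}\Big(\frac{\delta^2}{2500}+\frac{R^2\tau^2}{K_j}\Big)\le\frac{\delta^2}{500}.$$

With probability at least $0.99$, Markov's inequality gives $\mathcal L(c)\le\delta^2/4$, and therefore $\Delta\le\delta^2/2$. Lemma A.1 and the two request caps add at most $0.03$ to the error.

### A.3 Power Against Every Separated Target

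Assume $H_1$. If extreme pairs have mass above $\delta$ under $(P+Q)/2$, the range check rejects with probability at least $0.99$. Suppose from now on that their mass is at most $\delta$.

**Generalization.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class with shatter function $\mathcal S$ and $n$ i.i.d. points, it implies that with probability at least $1-\gamma_0$, every set $E$ in the class satisfies

$$\Pr(E)\le2\Pr\nolimits_n(E)+\frac{4\log(4\mathcal S(2n)/\gamma_0)}n.$$

Apply this to the i.i.d. pairs $(\omega_i,\widehat m_i)$ in pool $j$ and the sets

$$E_c=\{|q-\langle c,\widehat m\rangle|>2^j\delta\}.$$

Each is a union of two sets from classes of VC dimension at most $H$, so $\mathcal S(2n)\le(2en/H)^{2H}$. Take $\gamma_0=1/(100(J+1))$. The choice of $n_0$ makes the additive term at most $2^{-j}$. With probability at least $0.99$, the inequality holds in every pool. We show that $\Delta\ge\delta^2$ on this event.

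Otherwise some $|c|\le2R$ has $\mathcal L(c)\le\delta^2$. In pool $j$, the empirical probability of $E_c$ is then at most $2^{-j}$, so its true probability is at most $3\cdot2^{-j}$. On a fresh probe, Chebyshev's inequality gives

$$\Pr\big(|\langle c,\widehat m-m\rangle|>2^j\delta\big)\le\frac{4R^2\tau^2}{K_j4^j\delta^2}\le2^{-j}.$$

Thus $\Pr(|q-\langle c,m\rangle|>2^{j+1}\delta)\le4\cdot2^{-j}$ for every $j\le J$, with the same $c$. Integrating these tails yields

$$\mathbb E\min\{1,|q-\langle c,m\rangle|\}\le10(J+1)\delta.$$

**From contrasts to total variation.** Let $\varphi:=[f_Q]-F_c$. A probe contains an extreme token with probability at most $4\delta$. By (2),

$$\mathbb E\min\{1,|\varphi(x,y)-\varphi(x,y')|\}\le15(J+1)\delta.$$

For each $x$, choose $y'_x$ minimizing the conditional expectation over $y$. Define the unnormalized kernel

$$\widetilde Q(y\mid x):=P(y\mid x)\exp\big([F_c(x,y)+\varphi(x,y'_x)]\big).$$

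Replacing $Q$ by $Pe^{[f_Q]}$ changes it by at most $2\delta$ in mean $\ell_1$ norm. Moreover, $|e^{[a]}-e^{[b]}|\le e^{B+1}\min\{1,|a-b|\}$. Therefore

$$\mathbb E_x\|Q-\widetilde Q\|_1\le2\delta+15e^{B+1}(J+1)\delta<\varepsilon.$$

At each $x$, the kernels $\widetilde Q$ and $P^c$ differ only in their shifts, so one dominates the other. Hence

$$\|\widetilde Q-P^c\|_1=\Big|\sum_y\widetilde Q(y\mid x)-1\Big|\le\|\widetilde Q-Q\|_1.$$

It follows that $\mathrm{TV}_\xi(Q,P^c)<\varepsilon$, contradicting $H_1$. Lemma A.1 completes the proof of Theorem 5.1. □

### A.4 Panels, Calibration, and Substitutions

*Proof of Proposition 5.3.* (a) Work in the span of the contrasts, which form a bounded set. Choose $4d$ instructions, allowing repeats, so that $G=\sum_hg_{z_h}g_{z_h}^\top$ has at least two thirds of the supremum determinant. Put $\ell_z:=g_z^\top G^{-1}g_z$. Since $\sum_h\ell_{z_h}\le d$, some $\ell_{z_h}\le1/4$.

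Replacing this $z_h$ by any $s$ multiplies the determinant by

$$(1-\ell_{z_h})(1+\ell_s)+(g_{z_h}^\top G^{-1}g_s)^2,$$

which is at most $3/2$. Thus $\ell_s\le1$. The coefficients $c_h=g_{z_h}^\top G^{-1}g_s$ represent $g_s$ and have $|c|^2=\ell_s$.

(b) Let $G$ now be the Gram matrix of all $H+1$ contrasts, and put

$$\rho:=\min_c\Big\{\Big\|g_s-\sum_hc_hg_{z_h}\Big\|_{L^2}^2+\eta^2|c|^2\Big\}.$$

By the Schur complement formula, the diagonal entry of $G(G+\eta^2I)^{-1}$ indexed by $s$ is $\rho/(\rho+\eta^2)$. The eigenvalues of $G$ beyond the first $d$ have expected sum at most $(H+1)\eta_0^2$. Taking the trace and using exchangeability gives

$$\mathbb E\frac{\rho}{\rho+\eta^2}\le\frac d{H+1}+\frac{\eta_0^2}{\eta^2}.$$

Since $\rho\le\eta^2$ implies coverage, Markov's inequality finishes the proof. □

*Proof of Corollary 5.4.* When $Q=P_s$, the $m+1$ verdicts are exchangeable. The events that a specified endpoint is the only one to fail are disjoint and equally likely. For power, each calibration endpoint fails with probability at most $\alpha+\gamma$. □

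*Proof of Proposition 5.5.* We have $|F_c-F_{c'}|\le u:=B\sqrt H|c-c'|$. By monotonicity, the normalizing shifts can be chosen within $u$ of each other. Thus $\mathrm{TV}_\xi(P^c,P^{c'})\le2u$, and the kernels with $|c|\le2R$ have an $\varepsilon$-net of size at most $(1+8BR\sqrt H/\varepsilon)^H$. By Hoeffding's inequality, each net point is within $2\varepsilon$ of $Q$ with probability at most $e^{-2\varepsilon^2/p_*}$. Take a union bound. □

## B Lower Bounds for Adaptive Auditors

Throughout, $o(1)$ refers to $H\to\infty$, uniformly in $R$ and $\varepsilon$.

### B.1 Reduction to Gaussian Queries

**Binary instances.** Take $P(1\mid x)=1/2$, and describe each kernel by its log-odds $\ell(x)$. The panel and the target will have $|\ell|\le1/2$, so Assumption 3.1 holds. Put $\ell^c:=\sum_hc_h\ell_{z_h}$. Then $P^c(1\mid x)$ is $\operatorname{sig}(\ell^c(x))$, truncated to lie between $e^{-B-1}/2$ and $1-e^{-B-1}/2$. Consequently,

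$$\mathrm{TV}_\xi(Q,P^c)\ge\tfrac1{10}\,\mathbb E_x\min\{1,|\ell_Q-\ell^c|\}.\tag{3}$$

In a null instance, $\ell_Q=\ell^c$ for some $|c|\le R$. Choose a long random string $s$, and give log-odds $\ell_Q$ to every instruction beginning with $s$. In an alternative instance there is no such string. All remaining instructions outside the panel have log-odds zero, as do all prompts outside the support of $\xi$. The target ignores further instructions.

The rank and coverage claims of Theorem 5.2 then hold. For any finite budget, $s$ can be made so long that the auditor uses it with probability below $0.01$.

**Gaussian observers.** An observer of an array $X$ adaptively selects an entry $\nu$ and a precision $\pi\in(0,\infty]$, and sees $X_\nu+\mathcal N(0,1/\pi)$. Let $\pi_\nu$ be the total precision spent on $\nu$, and let $\bar X_\nu$ be the precision-weighted mean of its observations. Put

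$$w_\nu:=\frac{\pi_\nu}{1+\pi_\nu}\le\min\{1,\pi_\nu\},\qquad u_\nu:=w_\nu\bar X_\nu.$$

The observer has *weight $S$* if it takes a bounded number of steps and always has $\sum_\nu w_\nu\le S$.

Let $\mathbb P_0$ be the transcript law when the entries are i.i.d. $\mathcal N(0,1)$. Under $\mathbb P_0$, $u_\nu$ is the posterior mean of $X_\nu$. Each query changes it by a conditionally centered Gaussian whose variance is the increase in $w_\nu$. Hence, for every real or complex array $\mu$,

$$\mathbb E_0\exp\Big(\sum_\nu\mu_\nu u_\nu-\frac12\sum_\nu\mu_\nu^2w_\nu\Big)=1.\tag{4}$$

For real $\mu$, this exponential is the likelihood ratio of independent $\mathcal N(\mu_\nu,1)$ entries against $\mathbb P_0$.

**Lemma B.1 (Simulating a token).** *There is an absolute $t_0\in(0,1/2]$ and a procedure that turns i.i.d. $\mathcal N(t,1)$ samples into a Bernoulli$(\operatorname{sig}(t))$ bit whenever $|t|\le t_0$. Its number of samples is drawn in advance from a fixed law with finite mean.*

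*Proof.* Let $b$ be a smooth even function that equals one on $[-1,1]$ and is supported in $[-2,2]$. Extend $F(t):=(\operatorname{sig}(t)-\frac12)b(t/t_0)$ with period $2\pi$, and write $F(t)=\sum_{j\ge1}F_j\sin jt$. Cauchy–Schwarz gives $\sum_j|F_j|\le C\|F'\|_{L^2}=O(\sqrt{t_0})$. Fix $t_0$ so that $2\sqrt e\sum_j|F_j|\le1$.

Choose $j$ with probability $2\sqrt e|F_j|$, and output a fair bit with the remaining probability. Given $j$, let $\bar t$ average $j^2$ samples, and output one with probability $(1+\operatorname{sign}(F_j)\sin j\bar t)/2$. Since $\mathbb E\sin j\bar t=e^{-1/2}\sin jt$, the output has mean $1/2+F(t)$. Smoothness gives $\sum_jj^2|F_j|<\infty$. □

When simulating an auditor, we abort after 100 times the bound on the expected number of samples. Aborts, guesses of $s$ and exceptional instances below will have total probability at most $0.05+o(1)$. A correct auditor would therefore yield an observer whose two transcript laws have total variation distance at least $1/4$.

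### B.2 The Target Budget

Let $n=2\cdot4^m$ be the largest such number not exceeding $H$, and put

$$\mathsf K:=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\Big(I_4-\frac12\mathbf 1\mathbf 1^\top\Big)^{\otimes m}.$$

This matrix is symmetric and orthogonal. Its diagonal is zero, and its entries have magnitude at most $\sqrt{2/n}$. The columns $\mathsf S_h\in\{\pm1\}^n$ of the Sylvester–Hadamard matrix are eigenvectors. Let $\Pi_\pm$ project onto the two eigenspaces, each of dimension $n/2$.

**Instances.** Prompts are uniform on $\{1,\dots,n\}$, and norms $\|\cdot\|_p$ of functions refer to this measure. Put $\kappa:=C_1\varepsilon$. Control $h$ has log-odds $4\kappa\mathsf S_h/R$ if its eigenvalue is $+1$, and $\kappa\mathsf S_h/(100R)$ otherwise. Unused controls have log-odds zero.

Draw $X\sim\mathcal N(0,I+\mathsf K)$ for the null and $X\sim\mathcal N(0,I)$ for the alternative. Let $\ell_Q$ be $\kappa X$ truncated to $[-t_0,t_0]$. Each coordinate of $X$ is standard normal in both cases. For small $\kappa$ and large $n$, the following hold together with probability at least $0.99$:

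- $\|X\|_2\le2$ and $\|\ell_Q-\kappa X\|_2\le\kappa/200$;
- in the alternative, $0.49\le\|\Pi_-X\|_2^2\le0.51$ and $\|\Pi_-X\|_4\le C$.

In the null, $\Pi_-X=0$. Each of the two components of $\ell_Q$ then needs coefficient norm at most $R/2$.

In the alternative, let $e=\ell_Q-\ell^c$ with $|c|\le2R$. Then $\|e\|_2\le10\kappa$ and $\|\Pi_-\ell^c\|_2\le\kappa/50$. By Hölder's inequality,

$$0.47\kappa\le\mathbb E_x[e\,\Pi_-X]\le\kappa/4+10C\kappa\Pr(|e|>\kappa/4)^{1/4}.$$

Thus $|e|>\kappa/4$ with probability bounded below. Equation (3) gives $H_1$ for a large absolute $C_1$.

**Simulation.** If $\kappa\le t_0/\log n$, truncation occurs with probability $o(1)$. We simulate target tokens by Lemma B.1, at precision $\kappa^2$ per sample. Otherwise we read the requested entry exactly. In either case the observer has weight $S\le CN_{\rm tgt}\varepsilon^2\log^2n$. If $N_{\rm tgt}<\sqrt H/(\varepsilon^2\log^3H)$, then $S^2\log n/n=o(1)$.

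**Indistinguishability.** Put $W=\operatorname{diag}(w)$ and $\widetilde{\mathsf K}=W^{1/2}\mathsf KW^{1/2}$. Its trace is zero, and its norm is at most $S\sqrt{2/n}\le1/2$. The query-selection probabilities cancel from the likelihood ratio. Comparing Gaussian densities, the log-likelihood ratio of the null against $\mathbb P_0$ is

$$-\frac12\log\det(I+\widetilde{\mathsf K})+\frac12u^\top\mathsf Ku-\frac12(W^{1/2}\mathsf Ku)^\top(I+\widetilde{\mathsf K})^{-1}W^{1/2}\mathsf Ku.$$

This is at least $\frac12u^\top\mathsf Ku-S\Xi$, where $\Xi$ is the maximum of $(\mathsf Ku)_\nu^2$ over coordinates and times.

Under $\mathbb P_0$, each $(\mathsf Ku)_\nu$ is a martingale with conditionally Gaussian increments and total variance at most $2S/n$. The exponential maximal inequality gives $\mathbb E_0\Xi\le CS\log n/n$. Since $\mathsf K$ has zero diagonal, $\frac12u^\top\mathsf Ku$ is a martingale with variance at most $S\,\mathbb E_0\Xi$.

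Total variation is at most the expected negative part of the log-likelihood ratio. It is therefore at most $\sqrt{S\,\mathbb E_0\Xi}+S\,\mathbb E_0\Xi=o(1)$. This proves the target bound. □

### B.3 Hiding a Sign in a Chain of Matrices

For the reference bound, we hide one sign in a chain of matrices. The full matrices determine the sign, but an observer of small weight cannot recover it. Set

$$k:=\lceil\log_2H\rceil,\quad r:=k^6,\quad L:=k^{21},\quad n:=\Big\lfloor\frac H{k^8L^8}\Big\rfloor,\quad\beta^2:=\frac1{kn}.$$

For $\sigma\in\{\pm1\}$, let $\chi_0=\mathbf 1$ and $\chi_k=\sigma\mathbf 1$. Draw $\chi_1,\dots,\chi_{k-1}$ independently and uniformly from $\{\pm1\}^n$. For $j=1,\dots,k$, define

$$X_j:=\beta\,\zeta_j(\chi_{j-1},\chi_j)^\top+Z_j\in\mathbb R^{rn\times2n},\tag{5}$$

where the vectors $\zeta_j$ and matrices $Z_j$ have independent standard normal entries.

**Theorem B.2 (Hidden sign).** *For every adaptive observer of $(X_1,\dots,X_k)$ with weight $S\le n^2/r^4$, the transcript laws satisfy $\mathrm{TV}(\mathbb P_+,\mathbb P_-)=o(1)$.*

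*Proof.* We show that the posterior of the $\chi_j$ is an Ising model with small interactions, and that its two ends are nearly independent.

**Step 1: the posterior.** Arrange the statistics $u_\nu$ for $X_j$ in a matrix $U_j$. Let $W_{ji}$ be the total weight in its row $i$, and put $\Gamma_j:=\operatorname{diag}((1+\beta^2W_{ji})^{-1})$. Integrating the likelihood ratio in (4) over the $\zeta_j$ gives

$$\frac{d\mathbb P_\sigma}{d\mathbb P_0}\propto\sum_{\chi_1,\dots,\chi_{k-1}}\exp\Big(\frac12\sum_j(\chi_{j-1},\chi_j)^\top\mathsf J_j(\chi_{j-1},\chi_j)\Big),\tag{6}$$

where $\mathsf J_j=\beta^2(U_j^\top\Gamma_jU_j-\mathsf D_j)$. The proportionality factor does not depend on $\sigma$. Each $\mathsf D_j$ may be any diagonal matrix, because all spins square to one.

**Step 2: a deviation inequality under $\mathbb P_0$.** Fix $j$ and drop it from the notation. For a unit vector $a\in\mathbb R^{2n}$, write

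$$m_i=(Ua)_i,\qquad s_i=\sum_vw_{iv}a_v^2\le1.$$

Fix a row set $I$ and $\vartheta>-1$. In (4), take $\mu_{iv}=\sqrt\vartheta\,g_ia_v$ on $I$ and zero elsewhere, and integrate over independent standard normal $g_i$. For $\vartheta<0$, Fubini's theorem applies because the modulus is at most $\exp(|\vartheta|\sum_ig_i^2/2)$. We obtain

$$\mathbb E_0\prod_{i\in I}(1+\vartheta s_i)^{-1/2}\exp\Big(\frac{\vartheta m_i^2}{2(1+\vartheta s_i)}\Big)=1.$$

By Markov's inequality and $\log(1+x)\le x$, with probability at least $1-e^{-t}$,

$$\sum_{i\in I}\frac{\vartheta m_i^2}{1+\vartheta s_i}\le\vartheta\sum_{i\in I}s_i+2t.\tag{7}$$

**Step 3: the interactions are small.** We apply (7) over $1/4$-nets, which have at most $9^p$ points in dimension $p$. Each union bound includes every subset that the observer might select.

*Row submatrices.* Take $\vartheta=1$. Use $t=6n$ for the set of all rows, and $t=Cn\log r$ for the at most $(er)^n$ sets of $n$ rows. Except with probability $2e^{-n}$,

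$$\|U\|^2\le Crn,\qquad\|U_I\|^2\le Cn\log r\quad\text{whenever }|I|\le n.\tag{8}$$

*Light columns.* Call a column *light* if its total weight is at most $n/r$, and *heavy* otherwise. Apply (7) to all rows with $\vartheta=r$ and $t=7n$, over nets of all coordinate subspaces. The failure probability is at most $e^{-n}$.

For a net vector $a$ supported on light columns, $\sum_is_i\le n/r$. Hence $I=\{i:s_i>1/r\}$ has at most $n$ elements, and (7) gives $\sum_{i\notin I}m_i^2\le30n/r$. By (8),

$$|U^\top Ua|\le\|U_I\|^2+\|U\|\sqrt{30n/r}\le Cn\log r.$$

The net argument gives $\|U^\top U\Pi_{\rm light}\|\le Cn\log r$, where $\Pi_{\rm light}$ projects onto the light coordinates.

*Heavy columns.* There are at most $h:=\lfloor n/r^3\rfloor$ heavy columns. Nets of all $h$-dimensional coordinate subspaces contain at most $(18en/h)^h\le e^{n/r}$ points in total. Apply (7) to all rows with $\vartheta=\pm1/r$ and $t=2n/r$. Since $\sum_is_i\le rn$, except with probability $2e^{-n/r}$ all these points satisfy

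$$\Big|\sum_i(m_i^2-s_i)\Big|\le9n.$$

Let $\mathsf D$ contain the column weights of the heavy columns and zeros elsewhere. The principal block of $U^\top U-\mathsf D$ on the heavy columns has norm at most $18n$. With the light-column bound, this gives $\|U^\top U-\mathsf D\|\le Cn\log r$.

*Row weights.* At most $n$ rows have $W_i>n/r$. Every other row has $1-\Gamma_{ii}\le1/r$. Thus (8) gives $\|U^\top(I-\Gamma)U\|\le Cn\log r$.

Combining these bounds, the event

$$\mathcal G:\quad\max_j\|\mathsf J_j\|\le\frac{C\log r}k\le\frac1{14}$$

has $\mathbb P_0(\mathcal G^c)\le5ke^{-n/r}$.

**Step 4: change of measure.** Condition on $(\zeta,\chi)$ and use convexity of relative entropy. Since $\sum_{j,i}W_{ji}^2\le2nS$, Cauchy–Schwarz gives

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le\frac{\beta^2}2\mathbb E_\sigma\sum_{j,i}\zeta_{ji}^2W_{ji}\le\frac{\beta^2}2\sqrt{3krn}\sqrt{2nS}\le nr^{-3/2}.$$

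Data processing for the indicator of $\mathcal G$ yields

$$\mathbb P_\sigma(\mathcal G^c)\le\frac{nr^{-3/2}+\log2}{n/r-\log(5k)}=o(1).$$

**Step 5: decay along the chain.** Fix a transcript in $\mathcal G$. Let $A_j:=(\mathsf J_j+I/14)^{1/2}$, so that $\|A_j\|^2\le1/7$. Use the identity $e^{|A_jx|^2/2}=\mathbb Ee^{\langle\phi_j,A_jx\rangle}$ for standard normal $\phi_j\in\mathbb R^{2n}$, and sum over the spins. This shows that (6) is proportional to $\mathcal Z(1,\sigma)$, where

$$\mathcal Z(a,b):=\int\exp\Big(-\frac12|\phi|^2+\Psi(\phi)+a\langle h_1,\phi_1\rangle+b\langle h_k,\phi_k\rangle\Big)d\phi,$$

$$\Psi(\phi):=\sum_{j=1}^{k-1}\sum_{v=1}^n\log\cosh\big((A_j\phi_j)_{n+v}+(A_{j+1}\phi_{j+1})_v\big).$$

Here $h_1=A_1(\mathbf 1,0)$ and $h_k=A_k(0,\mathbf 1)$ have norm at most $\sqrt{n/7}$.

The Hessian of $\Psi$ is block tridiagonal, and each block has norm at most $1/7$. The integrand is therefore strongly log-concave. Its Langevin diffusion, whose drift is the gradient of the log-integrand, converges to the normalized density in law and in mean.

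Fix $b$. Run the diffusions for $a=1$ and $a=-1$ from the same point with the same Brownian motion. Let $d_j$ be the supremum over time of the distance between their $j$th blocks. It is finite because $\nabla\Psi$ is bounded. Variation of constants gives

$$d_j\le\tfrac17(d_{j-1}+d_j+d_{j+1})+2|h_1|\,\mathbb 1\{j=1\},\qquad d_0=d_{k+1}=0.$$

Thus $d_*:=\max_j2^jd_j$ satisfies $d_*\le d_*/2+4|h_1|$, and $d_k\le8|h_1|2^{-k}$. Since $\partial_b\log\mathcal Z(a,b)$ is the stationary mean of $\langle h_k,\phi_k\rangle$,

$$|\partial_b\log\mathcal Z(1,b)-\partial_b\log\mathcal Z(-1,b)|\le\tfrac87n2^{-k}.$$

Integrate over $b\in[-1,1]$ and use $\mathcal Z(-a,-b)=\mathcal Z(a,b)$. On $\mathcal G$,

$$\Big|\log\frac{d\mathbb P_+}{d\mathbb P_-}\Big|\le\tfrac87n2^{-k}=o(1).$$

Together with Step 4, this proves the theorem. □

### B.4 The Reference Budget

We build a panel that covers one fixed target when $\sigma=+1$ and cannot approximate it when $\sigma=-1$.

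**A linear system with small entries.** Write $X_j/\sqrt{rn}=(Y_j^-,Y_j^+)$ and $\widehat\chi_j=\chi_j/\sqrt n$. For $rn$ i.i.d. Gaussian vectors in $\mathbb R^{2n}$ with covariance $\Sigma$, the sample covariance is within $C\|\Sigma\|/\sqrt r$ of $\Sigma$ in operator norm, except with probability $2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). Hence, with probability $1-o(1)$, for all $j$,

$$\|Y_j^\pm\|\le2,\qquad T_j:=k(Y_j^+)^\top Y_j^-=\widehat\chi_j\widehat\chi_{j-1}^\top+E_j,\qquad\|E_j\|\le C/k^2.\tag{9}$$

Consider vectors $a=(a_0,b_1,a_1,\dots,b_k,a_k)\in\mathbb R^D$, with $a_j\in\mathbb R^n$ and $b_j\in\mathbb R^{rn}$. Note that $2D+1\le k^8n$. Define

$$\mathsf Na:=\big(0,\ Y_1^-a_0,\ k(Y_1^+)^\top b_1,\ \dots,\ Y_k^-a_{k-1},\ k(Y_k^+)^\top b_k\big).$$

Let $\iota_0$ and $\iota_k$ equal $\mathbf 1/\sqrt n$ on blocks $a_0$ and $a_k$, respectively, and zero elsewhere. Let $O,O'$ be independent Haar orthogonal $D\times D$ matrices, revealed to the observer. For $v=(t,a,a')\in\mathbb R^{2D+1}$, define a residual and a readout:

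$$e(v):=\big(Oa'-\mathsf Na-t\iota_0,\ \ O'(Oa'-a)\big),\qquad\rho(v):=t+\langle\iota_k,a\rangle.$$

Finally, let $\lambda\in\mathbb R^D$ equal $\widehat\chi_j$ on block $a_j$ and $kY_j^+\widehat\chi_j$ on block $b_j$. Put $\Lambda:=(\lambda,-O'\lambda)$. By (9), $|\lambda|\le k^2$.

By Gaussian tails and a union bound, all entries of $X_j$ and of $\sqrt{rn}\,Y_j^+\widehat\chi_j$ have magnitude at most $k$ with probability $1-o(1)$. Likewise, all entries of $O$, $O'$, $O'O$ and $O'\lambda/|\lambda|$ have magnitude at most $k/\sqrt D$. On these events,

$$\text{every coefficient of $e(\cdot)$ has magnitude at most }k/\sqrt n,\qquad\|\Lambda\|_\infty\le k^3/\sqrt n.\tag{10}$$

**Lemma B.3 (Feasibility gap).** *Suppose (9) and (10) hold and $H$ is large.*

*(a) If $\sigma=+1$, some $|v|\le k$ has $e(v)=0$ and $\rho(v)=1$.*

*(b) If $\sigma=-1$, $|v|\le2k$ and $\rho(v)\ge1/2$, then at least a $1/L$ fraction of the coordinates of $e(v)$ have magnitude at least $1/(L\sqrt n)$.*

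*Proof.* (a) Set $a_0=t\widehat\chi_0$, $b_j=Y_j^-a_{j-1}$, $a_j=T_ja_{j-1}$ and $a'=O^\top a$. Then $e(v)=0$. By (9), $\rho(v)=t(2+O(1/k))$, and every $a_j$ and $b_j$ has norm $O(|t|)$. Scaling to $\rho(v)=1$ gives $|v|=O(\sqrt k)\le k$.

(b) The terms involving $a'$ and the $b_j$ cancel in $\langle\Lambda,e(v)\rangle$, and the rest telescope:

$$\langle\Lambda,e(v)\rangle=\lambda^\top(I-\mathsf N)a-t=\widehat\chi_k^\top a_k-t-\sum_j\widehat\chi_j^\top E_ja_{j-1}.$$

For $\sigma=-1$, this equals $-\rho(v)+O(k^{-1/2})$, so its magnitude is at least $1/4$. Also $\|\mathsf N\|\le2k$, which gives $|e(v)|\le(2k+4)|v|\le k^3$.

Let $I$ be the set of coordinates with magnitude at least $1/(L\sqrt n)$. By (10),

$$\frac14\le\frac{k^3}{\sqrt n}\Big(\frac{k^8n}{L\sqrt n}+k^3\sqrt{|I|}\Big)=k^{-10}+k^6\sqrt{|I|/n}.$$

Therefore $|I|\ge n/(64k^{12})\ge2D/L$. □

**Instances.** Put $\kappa:=100\varepsilon$, which is at most $t_0$ for small $\varepsilon$. One prompt $x_*$ has mass $1/2$. Otherwise the prompt $x$ consists of $L$ independent uniform indices $i_l\in\{1,\dots,2D\}$ and $L$ independent signs $\epsilon_l$. Define

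$$\ell_v(x_*):=\kappa\rho(v),\qquad\ell_v(x):=\kappa L\sqrt n\sum_{l=1}^L\epsilon_l\,e(v)_{i_l}.$$

The target has log-odds $\kappa$ at $x_*$ and zero elsewhere. It is the same for both signs, so target requests reveal nothing.

For each of the $2D+1$ standard basis vectors $v$, include $L^8$ controls with log-odds $k\ell_v/(RL^4)$. Pad the panel to size $H$ with zeros. By (10), all these log-odds have magnitude at most $\kappa k^2/(RL^2)\le t_0$. For every $u>0$,

$$\{\ell^c:|c|\le uR\}=\{\ell_v:|v|\le uk\}.$$

If $\sigma=+1$, Lemma B.3(a) gives $H_0$. If $\sigma=-1$, take any $|v|\le2k$. There are two cases.

- If $\rho(v)<1/2$, the error in log-odds at $x_*$ is at least $\kappa/2$.
- If $\rho(v)\ge1/2$, a random index tuple meets a large coordinate from Lemma B.3(b) with probability at least $1-1/e$. Conditional on the other signs, at least one choice of that coordinate's sign gives $|\ell_v(x)|\ge\kappa$.

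In both cases, (3) gives distance at least $\kappa/100=\varepsilon$. Thus $H_1$ holds.

**Simulation.** Each reference log-odds value $t$ is a known number plus at most $L$ entries of the $X_j$, with known coefficients of magnitude at most $c_*:=\kappa/(RL^3)$. Query each of those entries at precision $Lc_*^2$. The resulting estimate of $t$ has Gaussian error of known variance at most one. Adding independent noise produces an exact $\mathcal N(t,1)$ sample, at total precision at most $L^2c_*^2\le\kappa^2/R^2$.

By Lemma B.1, an auditor yields an observer of weight at most $CN_{\rm ref}\varepsilon^2/R^2$. Theorem B.2 forces this weight to exceed $n^2/r^4$. Since $n\ge H/\log^CH$ and $r\le\log^CH$,

$$N_{\rm ref}\ge\frac{H^2R^2}{\varepsilon^2\log^CH}$$

after enlarging $C$.

If the reference returns exact log-probabilities, each request is simulated by reading at most $L$ entries exactly. The observer then has weight at most $LN_{\rm ref}$, so $N_{\rm ref}\ge H^2/\log^CH$. This completes the proof of Theorem 5.2. □
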